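# Hybrid Compressed Sensing in Several Bases: Two for the Price of One

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hybrid Compressed Sensing (HCS) tailors its projection matrix to one sparsifying basis. We ask how many noiseless samples are needed when one matrix must allow efficient recovery in each of $L$ given bases. For any two bases, we construct a random matrix with $k+o(k)$ rows. With high probability, any fixed signal that is $k$-sparse in either basis is recovered from it in polynomially many exact arithmetic operations. A second basis is therefore asymptotically free, whereas stacking two matrices doubles the sample count. For $L\ge2$ generic bases of dimension $n\ge 2k$ and random signals, we then study solvers that, like HCS, branch only on linear equalities. We show that with fewer than $(1-\varepsilon)m^*$ samples, where $m^*=Lkn/(2n+(L-2)k)$, such a solver needs a number of tests exponential in $k$ in at least one basis. With $(1+\varepsilon)m^*$ samples, polynomially many tests suffice if $L=2$, if $k=o(n)$, or if the bases are complex and $k/n$ tends to a positive limit.

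**Index Terms**—Compressed sensing, sparse projections, universality, basis exchange, verification decoding

## I. INTRODUCTION

An image may be sparse in the DCT basis, in a wavelet basis or in the pixels themselves, and the sensor may be built before we know which. Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\psi^1,\dots,\psi^L$ be invertible $n\times n$ matrices over $\mathbb F$. We observe $m$ samples

$$y=Px,\qquad x=\psi^\ell\theta,\qquad \|\theta\|_0\le k. \tag{1}$$

The matrix $P$ may depend on the list of bases, but not on $\ell$.

If computation is ignored, the basis does not matter: $k+1$ Gaussian samples almost surely determine any fixed $k$-sparse signal [2]. Basis pursuit (BP) with a Gaussian matrix is also indifferent to the basis, but needs about $2k\ln(n/k)$ samples when $k\ll n$ [3]. Efficient methods with fewer samples impose structure on the effective matrix $P\psi$. Prony's method uses $2k$ samples [4], peeling uses $O(k)$ [5], and spatial coupling uses $(1+o(1))k$ for random signals at a fixed ratio $k/n$ [6], [7].

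The HCS matrix of Moghadam and Radha [1] has sparse rows, which locate isolated coefficients through their phases, and dense rows, which complete a full-rank system. Their analysis takes $\psi=I$. This is harmless for one basis, but not for two. For a generic pair, a non-zero row has at most $n-1$ zeros in the two effective matrices together, so no row is sparse in both. One can always stack a separate matrix for each basis. To our knowledge, the resulting count of about $Lk$ is the best previous efficient guarantee for arbitrary bases when $L$ is fixed and $k\ll n$.

In this paper, we let every row be a hybrid: the fewer zeros it has in one basis, the more it has in another. Any two bases can then be served at the information-theoretic rate. We also prove that, for generic bases and solvers of the HCS type, the sharing stops there. When $k\ll n$, each further basis costs $k/2$ samples.

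The closest precedents we know are in communications. Khina, Kochman and Erez triangularize two channel matrices jointly so that scalar codes can be used [8]. Hassani and Urbanke chain polar blocks so that two receivers decode in opposite directions [9]. Our problem differs in that the bases are related by an arbitrary linear map, and both must be divided into uniformly random blocks. For this we use the swap rounding of Chekuri, Vondrák and Zenklusen [10]. Joint basis pursuit [11] treats a different problem, in which the signal is sparse in both bases at once.

Section II presents the matrices and their solver. Section III derives the threshold $m^*$, Section IV compares sample counts, and Section V concludes. Proofs are in the Appendix. Throughout, samples are noiseless, arithmetic is exact, and $m$ counts samples in $\mathbb F$.

## II. STAIRCASE PROJECTIONS

We write $[n]=\{1,\dots,n\}$ and denote column $j$ of $\psi$ by $\psi_j$. Bases are in *general position* if any $n$ of their $Ln$ vectors are independent. A statement holds for *generic* bases if it holds outside a proper algebraic set of tuples, and so almost surely for independent Gaussian bases.

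### A. Projection Matrices

A row of $P$ can be prescribed freely on any basis. We therefore pass from one basis to the other through a chain of mixed bases.

**Lemma 1.** *Let $\psi,\phi$ be bases of an $n$-dimensional space over any field, and let $W\ge1$. One can sample in polynomial time two maps $a,b:[n]\to[W]$, each uniformly distributed, such that*

$$\mathcal B_i=\{\psi_j:a(j)>i\}\cup\{\phi_j:b(j)\le i\} \tag{2}$$

*is a basis for every $i=0,\dots,W$.*

Put $I_i=a^{-1}(i)$ and $J_i=b^{-1}(i)$. Choose any matrices $G_i,H_i$ with $t$ rows and with columns indexed by $I_i,J_i$. For $i=0,\dots,W$, define a group $P_i$ of $t$ rows by its values on $\mathcal B_i$:

$$P_i\psi_{I_{i+1}}=G_{i+1},\qquad P_i\psi_{I_h}=0\quad(h>i+1),$$

$$P_i\phi_{J_i}=H_i,\qquad P_i\phi_{J_h}=0\quad(h<i). \tag{3}$$

Conditions on nonexistent blocks are omitted. Read from the top, these $(W+1)t$ rows form a staircase in $\psi$. Read from the bottom, they form a staircase in $\phi$. The same idea extends to more bases.

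**Proposition 1.** *Let $W$ be odd. For any $L$ bases over any field, one can sample partitions $I^\ell_1,\dots,I^\ell_W$ of $[n]$, one for each basis, with the following properties.*

1. *For every fixed $S$ with $|S|\le k$, each $|S\cap I_i^\ell|$ is binomial or hypergeometric with mean at most $k/W+1$.*
2. *Given any $t\times|I_i^\ell|$ matrices $G_i^\ell$, one can compute a matrix $P$ with $\lceil L/2\rceil(W+1)t$ rows. For every $\ell$ and $i$, some $t$ rows of $P\psi^\ell$ equal $G_i^\ell$ on $I_i^\ell$ and vanish on all later blocks.*

*If $L\ge2$ and the bases are in general position, $\lceil L/2\rceil$ can be replaced by $L/2$.*

### B. Solver

The solver visits the blocks of basis $\ell$ in order. After subtracting the contribution of the earlier blocks, it obtains $G_i^\ell\theta_{I_i^\ell}$, which is a single-basis problem. Any single-basis scheme can be used at this point.

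One choice follows, for which we claim no novelty. It combines Prony's annihilating polynomial with unequal powers [12] and random tie-breaking weights [13].

**Lemma 2.** *For $w\le n$ and $0<\eta<1$, there is a random $(s+1)\times w$ matrix from which any fixed $s$-sparse vector is recovered with probability at least $1-\eta$, in $O(s^2+s\log n)$ arithmetic operations and comparisons.*

**Theorem 1.** *Let $\psi^1,\dots,\psi^L$ be arbitrary bases of $\mathbb F^n$, and let $k\le n$ exceed an absolute constant. One can sample, in polynomially many arithmetic operations, a matrix $P$ with*

$$m\le\lceil L/2\rceil\left(k+O(k^{2/3}\ln^{1/3}k)\right) \tag{4}$$

*rows and the following property. For any fixed $x$ that is $k$-sparse in one of the bases, the solver finds a sparse representation of $x$ with probability at least $1-1/k$. It is not told the basis. Given the stored effective matrices, it uses $O(L(k^2+k\log n))$ operations. For $L\ge2$ bases in general position, $\lceil L/2\rceil$ can be replaced by $L/2$.*

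The entries in Lemma 2 have a very large dynamic range, and we claim no robustness to noise. Since Proposition 1 holds over every field, it also applies to codes. Let $H$ denote binary entropy.

**Corollary 1.** *Fix $0<q<1/2$ and $\varepsilon>0$. For large $n$ and every invertible binary $n\times n$ matrix $M$, there is a linear code $C$ of rate at least $1-H(q)-\varepsilon$ such that both $C$ and $MC$ are decodable in polynomial time, with error probability $o(1)$, on the binary symmetric channel with crossover probability $q$.*

## III. ANALYSIS OF LINEAR-TEST SOLVERS

A *linear-test solver* knows $P$ and the active basis. It repeatedly chooses a subspace $U$ and asks whether $y\in U$, and finally outputs a linear function of $y$. Its subspaces and its output map may depend on earlier answers, but not otherwise on $y$. We count only its tests.

HCS is such a solver. Comparing the phase of a sample $y_i$ with $\varphi$ modulo $\pi$ tests whether $\operatorname{Im}(y_ie^{-\mathrm j\varphi})=0$, and a binary search over the phases only shortens a list of such tests. Noiseless peeling, the zero and equality rules of Sudocodes [14], and searches over candidate supports also belong to this class. BP, Prony's method and the solver of Lemma 2 do not.

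In this section the signal is random. Each index enters the support $S$ independently with probability $p=k/n\le1/2$, and the non-zero values are independent Gaussians. Put $\kappa=(n-k)/k$, and let $z(v)$ be the number of zeros of a vector $v$.

The first lemma shows that a fast solver forces many zeros into the row space, whatever the matrix looks like.

**Lemma 3.** *Let $B=P\psi$ have rank $m$, let $0<\gamma<1$, and suppose $D=n-m-2\gamma n>0$. If a solver with at most $Q$ linear tests succeeds with probability greater than*

$$\delta=2k\,e^{-\gamma^2k/16}+(Q+1)e^{-\gamma k}, \tag{5}$$

*then the row space of $B$ contains independent vectors $v_1,\dots,v_T$ with*

$$\sum_{r=1}^T\bigl(z(v_r)-m\bigr)\ge\frac{D^2}{2\kappa}. \tag{6}$$

For $m\ll n$ and small $\gamma$, this demands about $kn/2$ zeros, as many as a staircase has. The second lemma limits the total supply.

**Lemma 4.** *For generic $\psi^1,\dots,\psi^L$, the following holds for every $P$ of rank $m$. If each row space of $P\psi^\ell$ contains independent vectors with $\sum_r(z(v_r)-m)\ge\Delta$, then $L\Delta\le m(n-m)$.*

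Equating demand and supply gives

$$\frac{m^*}{n-m^*}=\frac L2\cdot\frac{k}{n-k},\qquad\text{that is,}\qquad m^*=\frac{Lkn}{2n+(L-2)k}. \tag{7}$$

**Theorem 2.** *Let $L\ge2$, $k\le n/2$, $0<\varepsilon<1$ and $\gamma=\varepsilon/(2L+4)$. For generic real or complex bases and every $P$ with at most $(1-\varepsilon)m^*$ rows, there is a basis in which every solver with at most $Q$ linear tests succeeds with probability at most the $\delta$ of (5).*

By averaging, randomizing $P$ cannot bring the success probability above $1-(1-\delta)/L$ in every basis. The bound is attained in the following cases.

**Theorem 3.** *Fix $L\ge2$ and $\varepsilon>0$, and let $k\to\infty$ with $k\le n/2$. Assume one of the following:*

- *(a) $L=2$, and the bases are arbitrary;*
- *(b) $k/n\to0$, and either $L$ is even or the bases are in general position;*
- *(c) $k/n\to\rho>0$, $\mathbb F=\mathbb C$, and the bases are generic.*

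*Then some $P$ with at most $(1+\varepsilon)m^*$ rows has, in every basis, a polynomial-time linear-test solver that succeeds with probability $1-o(1)$. The exponent of the polynomial depends on $\varepsilon$, and in (c) also on $\rho$.*

In (a) and (b) the matrix can be sampled efficiently. In (c) we prove only its existence.

## IV. COMPARISON OF SAMPLE COUNTS

The table gives leading-order counts for generic bases and $k\ll n$. It comes from the formulas; no simulations were run.

| Method | $L=2$ | $L=3$ | Fixed $L\ge2$ |
|---|---|---|---|
| Gaussian matrix and BP | $2k\ln(n/k)$ | $2k\ln(n/k)$ | $2k\ln(n/k)$ |
| Stacked Prony matrices | $4k$ | $6k$ | $2Lk$ |
| Stacked optimal single-basis matrices | $2k$ | $3k$ | $Lk$ |
| Staircase projections | $k$ | $3k/2$ | $Lk/2$ |

At moderate sparsity the gain can exceed a factor of two. For $k/n=0.2$ and six generic complex bases, stacking gives no compression, while $m^*\approx0.43n$. For very large $L$, a Gaussian matrix with BP uses fewer than $m^*$ samples. This is consistent with Theorem 2, since BP is not a linear-test solver.

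## V. CONCLUSION

One matrix can serve any two bases efficiently with $(1+o(1))k$ noiseless samples. For generic bases and linear-test solvers, (7) separates polynomial from exponential complexity in the cases of Theorem 3. For $L\ge3$ real generic bases at a fixed ratio $k/n$, our bounds are $m^*$ and $Lk/2$, and they do not meet. We also leave open whether other efficient solvers can beat $Lk/2$ for fixed $L\geq 3$ and $k\ll n$.

## VI. APPENDIX

**Proof of Lemma 1.** Treat the $2n$ vectors as distinct labelled elements. In stage $i=1,\dots,W$, start from $\mathcal B=\mathcal B_{i-1}$ and $\mathcal C=\phi$, and apply the merging step of [10] as follows.

While $\mathcal B\ne\mathcal C$, take the first $e\in\mathcal B\setminus\mathcal C$. Write $e=\sum_{f\in\mathcal C}c_ff$, and let $e^*$ be the coordinate functional of $e$ in $\mathcal B$. Since $\sum c_fe^*(f)=1$, there is a first $f$ with $c_fe^*(f)\ne0$. This $f$ lies outside $\mathcal B$, and both $\mathcal B-e+f$ and $\mathcal C-f+e$ are bases. With probability $1/(W-i+1)$, replace $\mathcal B$ by $\mathcal B-e+f$ and give $e$ and $f$ the label $i$. Otherwise replace $\mathcal C$ by $\mathcal C-f+e$.

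Either move removes exactly $e$ and $f$ from the symmetric difference. Hence every unlabelled element is treated once in the stage, and the final $\mathcal B$ is (2).

Given the earlier stages, each subset of the unlabelled elements of $\phi$ is the set receiving label $i$ for exactly one sequence of coin outcomes. So these elements receive label $i$ independently, each with probability $1/(W-i+1)$. Thus $b$ is uniform. The same argument applies to $a$. ∎

**Proof of Proposition 1.** For arbitrary bases, form $\lceil L/2\rceil$ pairs, repeating a basis if necessary. Apply (3) to each pair, reversing the block order of its second basis.

For bases in general position, order each basis uniformly at random, and cut it so that its last $d$ blocks contain $\lfloor dn/W\rfloor$ vectors. Blocks have size at most $n/W+1$, which gives property 1.

For each basis and each $d\in[W]$, we need a row group with prescribed values on the last $d$ blocks. For $d\le(W-1)/2$, let one group meet requirement $d$ of basis $\ell$ and requirement $W-d$ of basis $\ell+1$, with indices modulo $L$. At most $n$ vectors are involved, so they are independent and the group exists. Requirement $W$ of each basis gets its own group. There are $L(W+1)/2$ groups in all. ∎

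**Proof of Lemma 2.** Let $\Gamma=8sn^{s+1}$, and draw $e_j$ independently and uniformly from $[\lceil s^2/\eta\rceil]$. Use the entries $\Gamma^{e_j}j^r$ for $r=0,\dots,s$.

For a signal $\xi$, put $u_j=\xi_j\Gamma^{e_j}$. Given $e_j$, at most two values of $e_i$ put the ratio $|u_i/u_j|$ of two non-zero entries in $(1/\Gamma,\Gamma)$. With probability at least $1-\eta$, no pair has such a ratio.

Suppose a subset $A$ of the support has been found, with $|A|<s$, and let $f(X)=\prod_{i\in A}(X-i)$. From the samples, compute

$$\alpha=\sum_ju_jf(j),\qquad\beta=\sum_jj\,u_jf(j).$$

If $A$ is the whole support, then $\alpha=0$. Otherwise let $u_{j^*}$ be the remaining entry of largest modulus. Since $1\le|f(j)|\le n^s$ outside $A$,

$$|\alpha|\ge|u_{j^*}|/2,\qquad|\beta-j^*\alpha|\le|u_{j^*}|/8.$$

Rounding $\beta/\alpha$ therefore reveals $j^*$, at a cost of $O(s+\log n)$ operations per step. Once the support is known, a Vandermonde solve gives the values in $O(s^2)$ operations. ∎

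**Proof of Theorem 1.** Let $W$ be the least odd integer above $(k/\ln k)^{1/3}$. Put $\mu=k/W+1$ and $s=\lceil\mu+3\sqrt{\mu\ln k}\rceil$. The Chernoff bound, which also holds for hypergeometric variables [15], shows that a given block has more than $s$ non-zeros with probability at most $k^{-3}$.

Use independent matrices from Lemma 2, with $\eta=k^{-3}$, in Proposition 1. Recovery in the correct basis fails with probability at most $2Wk^{-3}\le1/k$. Also,

$$(W+1)(s+1)=k+O\bigl(k/W+\sqrt{kW\ln k}\bigr),$$

which gives (4). Solving the blocks and subtracting recovered coefficients costs $O(k^2+k\log n)$ per basis.

Finally, append one independent Gaussian row. Run the solver in every basis without that row, abandoning runs that break down, and accept a candidate that matches the extra sample. An incorrect signal matches with probability zero. ∎

**Proof of Corollary 1.** Apply (3) over $\mathbb F_2$ to $I$ and $M^{-1}$, with $W$ a large constant. Fix an outcome in which all blocks have size $n/W+o(n)$. Let the $G_i,H_i$ be parity-check matrices with $\lfloor(H(q)+\varepsilon/2)n/W\rfloor$ rows, of linear codes that are decodable in polynomial time with vanishing error probability. Concatenated codes have this property at all large lengths [16].

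Then $C=\ker P$ has the claimed rate, and $MC=\ker(PM^{-1})$. For either code, the staircase yields the syndromes of the noise blocks one after another. Each noise block is recovered by decoding a uniformly random word with that syndrome. ∎

**Proof of Lemma 3.** We may assume that the solver is deterministic. Let $V\subset\mathbb F^n$ be the row space of $B$.

*Step 1: only the support matters.* Almost surely, $y\in U$ exactly when all columns of $B$ indexed by $S$ lie in $U$. A proper subspace $U$ can be replaced by a hyperplane containing the same columns. Every test thus asks whether some $v\in V$ vanishes on $S$.

If the output is $\Lambda y$, success almost surely requires $S\subset\hat S$, where $\hat S$ consists of the $j$ for which $\Lambda$ maps column $j$ of $B$ to the $j$th unit vector. These columns are independent, so $|\hat S|\le m$.

*Step 2: a process that makes all promising tests.* For a subspace $X\subset V$, define

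$$\operatorname{cl}_X(S)=\{j:\ v(j)=0\text{ for every }v\in X\text{ that vanishes on }S\}.$$

Start with $X_0=0$, and put $R_r=\operatorname{cl}_{X_r}(S)$. If some $v\in V\setminus X_r$ has at most $\gamma n$ non-zeros in $R_r$, choose one such $v_{r+1}$ by a fixed rule depending only on $(X_r,R_r)$. Then set $X_{r+1}=X_r+\langle v_{r+1}\rangle$. Otherwise stop, call the time $\tau$, and keep the pair constant thereafter.

A vector in $X$ vanishes on $S$ exactly when it vanishes on $\operatorname{cl}_X(S)$. Hence $\operatorname{cl}_X(S)$ determines $\operatorname{cl}_{X'}(S)$ for all $X'\subset X$. It follows that, for any pair $(X,R)$ attainable at time $r$,

$$\{(X_r,R_r)=(X,R)\}=\{S\subset R\}\cap\{R\subset\operatorname{cl}_X(S)\}. \tag{8}$$

Indeed, any support with $\operatorname{cl}_X(S)=R$ reproduces the run that led to $(X,R)$. The last event in (8) is increasing in $S$.

*Step 3: $R_r$ shrinks slowly.* The argument resembles sample compression [17]. The probability of (8) is $(1-p)^{n-|R|}\pi_p$, where $\pi_p$ is the probability that a $p$-random subset of $R$ has closure $R$.

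Any such subset contains at most $\dim X\le r$ elements that already have closure $R$. Deleting elements independently with probability $\lambda$ therefore gives $\pi_{(1-\lambda)p}\ge(1-\lambda)^r\pi_p$. The probabilities of all pairs at density $(1-\lambda)p$ sum to one, so

$$\mathbb E\,(1+\lambda/\kappa)^{\,n-|R_r|}\le(1-\lambda)^{-r}.$$

Take $\lambda=\gamma/8$ and $r\le2k$, and recall that $\kappa\ge1$. Markov's inequality gives

$$\Pr\bigl(n-|R_r|\ge\kappa(r+\gamma k)\bigr)\le e^{-\lambda\gamma k+4\lambda^2k}=e^{-\gamma^2k/16}.$$

Since $\kappa k\le n$, except with probability $2ke^{-\gamma^2k/16}$ we have

$$|R_r|\ge n-\kappa r-\gamma n\qquad(0\le r\le2k). \tag{9}$$

*Step 4: the solver cannot pass the stopping point.* Condition on the final pair $(X,R)$. Harris' inequality [18] says that increasing and decreasing events are negatively correlated under a product measure. With (8), it gives for every fixed $Z\subset R$

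$$\Pr(S\cap Z=\emptyset\mid X,R)\le(1-p)^{|Z|}. \tag{10}$$

Follow the branch of the solver on which tests in $X$ are answered according to $R$, and all other tests are answered negatively. This branch depends only on $(X,R)$. Its answers for tests in $X$ are correct. Every other test has more than $\gamma n$ non-zeros in $R$, so the true run leaves the branch with probability at most $Qe^{-\gamma k}$.

If $|R|\ge m+\gamma n$, apply (10) to $Z=R\setminus\hat S$. The output of the branch is then correct with probability at most $e^{-\gamma k}$.

*Step 5: counting zeros.* Since the success probability exceeds $\delta$, some support satisfies both (9) and $|R_\tau|<m+\gamma n$. As $D/\kappa\le2k$, these imply $\tau\ge T:=\lceil D/\kappa\rceil$. The vectors $v_1,\dots,v_T$ are independent, and

$$z(v_{r+1})-m\ge|R_r|-\gamma n-m\ge D-\kappa r.$$

Summing over $0\le r<T$ gives at least $\int_0^{D/\kappa}(D-\kappa r)\,dr=D^2/(2\kappa)$. ∎

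**Proof of Lemma 4.** Work over $\mathbb C$, which also covers real matrices. The Grassmannian of $m$-dimensional subspaces has dimension $m(n-m)$.

Fix sets $Z_1,\dots,Z_T$. Let $Y$ consist of the subspaces that contain independent vectors vanishing on these respective sets. Choosing the vectors and then completing the subspace shows that

$$\dim Y\le\sum_r(n-|Z_r|)+(m-T)(n-m).$$

Hence $Y$ has codimension at least $\sum_r(|Z_r|-m)$.

Take one such set $Y_\ell$ for each basis. For fixed $V$, the map $\psi\mapsto V\psi$ is onto the Grassmannian with fibres of equal dimension. So the tuples $(V,\psi^1,\dots,\psi^L)$ with all $V\psi^\ell\in Y_\ell$ form a constructible set of dimension at most

$$m(n-m)+Ln^2-\sum_\ell\operatorname{codim}Y_\ell.$$

If the codimensions sum to more than $m(n-m)$, the bases that occur lie in a proper algebraic set. There are only finitely many choices of $m$ and of zero sets. ∎

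**Proof of Theorem 2.** Let $m$ be the rank of $P$. Since $k\le n/2$, we have $n-m\ge n-m^*\ge2n/(L+2)$, and hence $D\ge(1-\varepsilon/2)(n-m)$. If every basis had a solver with success probability above $\delta$, Lemmas 3 and 4 would give

$$\frac m{n-m}\ge(1-\varepsilon/2)^2\frac L{2\kappa}>(1-\varepsilon)\frac{m^*}{n-m^*}.$$

This contradicts $m\le(1-\varepsilon)m^*$. ∎

**Proof of Theorem 3.** It suffices to obtain $(1+O(\varepsilon))m^*$ rows for small $\varepsilon$.

*Cases (a) and (b).* We first give a linear-test scheme for a fixed $s$-sparse vector. It repeats the HCS partition with larger cells, in the manner of concatenated codes [16].

Put $c=\lceil2/\varepsilon^3\rceil$ and $s_r=\varepsilon^rs$. In round $r=0,1,\dots$, assign the coordinates independently and uniformly to $\lceil s_r/((1-\varepsilon)c)\rceil$ cells. Give each cell $c+1$ fresh Gaussian rows. Subtract the recovered coefficients, and test whether the cell's samples lie in the span of each set of at most $c$ of its columns. Almost surely, a test is positive exactly when the set contains the cell's residual support. A positive test yields the coefficients as linear functions of the samples.

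Suppose at most $s_r$ non-zeros remain. By Chebyshev's inequality, a given one shares its cell with at least $c$ others with probability at most $1/(\varepsilon^2c)\le\varepsilon/2$. Moving one non-zero changes the number of survivors by at most $c+1$. The bounded differences inequality therefore leaves at most $s_{r+1}$ survivors, except with probability $e^{-\Omega_\varepsilon(s_r)}$.

Once $s_r\le s^{1/3}$, use a last round with $\lceil s^{5/6}\rceil$ cells. It has no collision with probability $1-o(1)$. In total the scheme uses $(1+O(\varepsilon))s$ rows and $n^{O(c)}$ tests.

Now apply Proposition 1 with a fixed odd $W\ge1/\varepsilon$ and $s=\lceil(1+\varepsilon)k/W\rceil$. With probability $1-o(1)$, no block is overloaded and all blocks are recovered. The matrix has $(1+O(\varepsilon))Lk/2$ rows, and $m^*\sim Lk/2$ in both cases. Averaging gives one $P$ that works for all $L$ bases.

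*Case (c).* Put $w=\lceil4\varepsilon^{-2}\ln n\rceil$ and $t=\lceil(\rho+\varepsilon)w\rceil<w$. Let $h$ be the largest odd integer with $h(w-t)+Lht/2\le n$, and set $N=h(w-t)$ and $m=n-N$. Then

$$m\ge Lht/2\ge ht,\qquad hw\le n,\qquad m=(1+O_\rho(\varepsilon))m^*.$$

Divide the first $hw$ coordinates into $h$ blocks of size $w$. Let $E_i$ be the space of row vectors supported on the first $i$ blocks. The set

$$\Omega=\{V:\dim V=m,\ \dim(V\cap E_i)\ge it\ \text{ for } i\le h\}$$

is an irreducible Schubert variety [19]. Its partition $\lambda$ has $t$ parts equal to $d(w-t)$ for each $d=1,\dots,h-1$.

Let $\Omega^\circ\subset\Omega$ be the open subset on which all these inequalities are equalities, and each $V\cap E_i$ projects onto block $i$ as the row space of a $t\times w$ matrix with no zero maximal minor. It is non-empty: take a block-diagonal matrix with $h$ Vandermonde blocks and an identity block of size $n-hw$.

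We claim that the Schubert class satisfies $\sigma_\lambda^L\ne0$. We use the Parthasarathy–Ranga Rao–Varadarajan theorem [20] for $GL_m$. It says that the decreasing rearrangement of $\alpha+\pi\beta$, for any permutation $\pi$, is a highest weight in the tensor product of the irreducible representations with highest weights $\alpha$ and $\beta$.

Take $L$ copies of $\lambda$, padded with zeros to length $m$. For $d\le(h-1)/2$, align the parts $d(w-t)$ of copy $\ell$ with the parts $(h-d)(w-t)$ of copy $\ell+1$, cyclically. Different pairs occupy different positions, which is possible because $L(h-1)t/2\le m$. The sum is a rectangle $\nu$ of width $N$ and height at most $m$. Iterating the theorem shows that $\nu$ has a positive Littlewood–Richardson coefficient in the $L$th power of $\lambda$. For partitions inside the $m\times N$ box, these are also the coefficients of Schubert classes [19]. This proves the claim.

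Consequently the $L$ translates $\Omega(\psi^\ell)^{-1}$ intersect, and every component of the intersection has dimension at least $mN-L|\lambda|$. By Kleiman's theorem [21], generic translates of subvarieties of the Grassmannian meet in the expected dimension or not at all. The part of the intersection that uses $\Omega\setminus\Omega^\circ$ in some factor thus has smaller dimension. Hence some $V$ has $V\psi^\ell\in\Omega^\circ$ for every $\ell$. Let $P$ have row space $V$.

After row operations, each $P\psi^\ell$ has a staircase of $h$ blocks of size $t\times w$. Its other $m-ht=n-hw$ rows are invertible on the remaining coordinates, because $\dim(V\psi^\ell\cap E_h)=ht$.

By Hoeffding's inequality, with probability $1-o(1)$ every block has fewer than $t$ non-zeros. Solve the blocks in order by testing all sets of $t-1$ columns, using at most $2^w=n^{O(\varepsilon^{-2})}$ tests per block. Any $t$ columns of a diagonal block are independent, so almost surely a test is positive exactly when its set contains the block's support. As in HCS, a full-rank linear solve then recovers the remaining coordinates. ∎
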